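# AN EXPONENTIAL SEPARATION BETWEEN MULTICLASS AND ONE-VERSUS-REST PROXIMAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The multiclass proximal support vector machine (MPSVM) and the one-versus-rest proximal machine are both trained by solving linear equations, and both target the Bayes rule. We show that the sample sizes they need can differ exponentially, even under equal costs. Given an input coordinate nearly independent of the rest of the data, a suitable kernel makes the MPSVM evaluate any prescribed sum of products of weighted class moments. With such a specially constructed kernel, it learns $k$ classes that occupy parallel slabs in $d$-dimensional Gaussian space to error $\varepsilon$ from $\mathrm{poly}(d,k,1/\varepsilon)$ observations. For $k\ge3$, the unweighted one-versus-rest machine with any kernel has worst-case error at least $c(\log n)^{-4}$ for $3\le n\le e^{cd}$. On a stratified version of the problem, the gap survives selection among polynomially many kernels and tuning parameters. A second family, with noisy labels and $d^6$ classes, gives an exponential gap at inverse polynomial excess risk when the MPSVM uses the ordinary quadratic kernel.

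*Key words and phrases.* Linear smoothers, Masking, One-versus-rest, Reproducing kernel Hilbert space, Sample complexity.

## 1. INTRODUCTION

Suppose that a rule for assigning inputs to $k$ classes is to be learned from independent observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$. The proximal support vector machine (PSVM) of Suykens and Vandewalle (1999) and Fung and Mangasarian (2001) handles two classes by penalized least squares. It is usually extended to $k$ classes by fitting each class against the rest. Tang and Zhang (2004), following Lee et al. (2004), proposed the MPSVM, which fits all classes together. They proved that it targets the Bayes rule. The one-versus-rest PSVM does so too, and in their experiments the two methods were almost indistinguishable.

This leaves open whether the simultaneous formulation can bring a substantial statistical gain. Rifkin and Klautau (2004) argued empirically that well-tuned one-versus-rest machines are as accurate as simultaneous ones. The simplex-coded least squares machine of Mroueh et al. (2012) is, like one-versus-rest, linear in the coded labels. Wang et al. (2021) showed that several multiclass methods coincide in sufficiently overparameterized models. Lower bounds based on the representer theorem (Kamath et al. (2020)) apply to both proximal machines and cannot separate them.

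We prove that the gain can be exponential. In the MPSVM the labels enter the matrix of the linear system as well as its right-hand side. Our first theorem shows that the kernel can isolate any of the resulting nonlinear terms. The MPSVM can therefore escape the limitations of linear estimators, which are familiar in regression from Donoho and Johnstone (1998).

We apply this to classes lined up along an unknown direction, the standard example of masking (Hastie et al. (2009), Section 4.2). For Gaussian inputs and a constructed kernel, the MPSVM needs polynomially many observations. At an inverse polynomial error level, unweighted one-versus-rest needs exponentially many with every kernel. After stratification, cross-validation over a polynomial grid does not close the gap. To our knowledge, no superpolynomial advantage of the MPSVM was known. These separations concern a fixed input distribution. Dagan and Feldman (2020) showed that polynomially many nonadaptive approximate moments do not suffice for distribution-free learning of large-margin halfspaces.

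Several ideas in the proofs are borrowed. Programming a learner through its architecture is in the spirit of Abbe and Sandon (2020). Recovering a boundary from moments by Stokes' formula follows Lasserre and Putinar (2015). The lower bounds use moment cancellation along a hidden direction (Diakonikolas et al. (2017)), interpolation at square nodes (Špalek (2008)), and the stability of weighted majorities (Peres (2004)).

Sections 2 and 3 fix notation and describe the one-versus-rest machine. Section 4 determines what the MPSVM can compute, and Section 5 gives the two separations. Proofs are in the appendix.

## 2. BAYES CLASSIFICATION RULES

Let $p_j(\mathbf x)=\Pr(Y=j\mid \mathbf X=\mathbf x)$ and $\tau_j=1-p_j$. Under equal costs the Bayes rule selects the largest $p_j$. The excess risk of a rule $\phi$ is
$$\mathcal E(\phi)=E_{\mathbf X}\big[\max_jp_j(\mathbf X)-p_{\phi(\mathbf X)}(\mathbf X)\big].$$
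When the labels are noiseless, this is the error rate. Ties between scores are broken in favor of the smallest index. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $|\cdot|$ is the Euclidean norm.

## 3. ONE-VERSUS-REST PSVM

The one-versus-rest PSVM runs an unweighted kernel ridge regression on the responses $2\cdot1(y_i=j)-1$ for each $j$, and selects the largest fitted value. Its scores have the form
$$U_j(\mathbf x)=\sum_{i=1}^n a_{ij}(y_i;\,\mathbf x,\mathbf x_1,\dots,\mathbf x_n).\tag{1}$$

We call $\arg\max_jU_j$ an *additive rule* whenever (1) holds with arbitrary real functions $a_{ij}$. This allows a different kernel for each class, kernels built from the unlabeled inputs or their distribution, arbitrary offsets, and interpolation without a penalty.

Cross-validation over $T$ choices of kernel and tuning parameters returns one of $T$ additive rules $\phi_1,\dots,\phi_T$. Its excess risk is at least $\min_l\mathcal E(\phi_l)$, and this is the quantity we bound from below.

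## 4. MULTICLASS PSVM

**4.1. The formulation and theoretical properties.** Code class $j$ by the vector $\mathbf y^{(j)}$ with $1$ in position $j$ and $-1/(k-1)$ elsewhere. Let $D_j=\mathrm{diag}(C_{j1},\dots,C_{jk})$ contain the misclassification costs, scaled to lie in $[0,1]$, with $C_{jj}=0$. The MPSVM estimate $\hat{\mathbf f}$ minimizes
$$\frac1n\sum_{i=1}^n(\mathbf y^{(y_i)}-\mathbf f(\mathbf x_i))'D_{y_i}(\mathbf y^{(y_i)}-\mathbf f(\mathbf x_i))+\frac\lambda2\sum_{j=1}^k\big(\|f_j-\beta_j\|_{\mathcal H_K}^2+\beta_j^2\big)\tag{2}$$
over $\mathbf f$ and the intercepts $\beta_j$, subject to $\sum_jf_j\equiv0$. The predicted class is $\arg\max_j\hat f_j$.

Let $\Pi$ be the orthogonal projection onto $V=\{\mathbf v\in\mathbb R^k:\sum_jv_j=0\}$. Put $W_j=\Pi D_j\Pi$ and $\mathbf v_j=\Pi D_j\mathbf y^{(j)}$, both of norm at most one. Up to a constant, the loss for class $j$ is $\mathbf f'W_j\mathbf f-2\mathbf v_j'\mathbf f$. For a real function $g$, define
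$$W[g]=E[g(\mathbf X)W_Y],\qquad \mathbf v[g]=E[g(\mathbf X)\mathbf v_Y].$$
A *chain function* with $N$ terms and order at most $r$ is an expression
$$\mathbf F(\mathbf x)=\sum_{\alpha=1}^Nh_\alpha(\mathbf x)\,W[g_{\alpha r_\alpha}]\cdots W[g_{\alpha2}]\,\mathbf v[g_{\alpha1}],\qquad 1\le r_\alpha\le r.\tag{3}$$
The functions $h_\alpha$ and $g_{\alpha t}$ are fixed in advance, while the moments depend on the unknown distribution.

**Theorem 1.** *Fix the functions in (3), $B\ge1$ and $0<\varepsilon<1$. Put $\delta=\{\varepsilon/(2NrB)\}^{C_0r^2}$, where $C_0$ is a sufficiently large absolute constant. Algorithm 1 below gives a finite-rank kernel on pairs $(\mathbf x,z)$ and numbers $\lambda,\gamma>0$ with the following property.*

*Let $(\mathbf X,Z,Y)$ have any distribution such that $Z$ is uniform on $[0,1)$, all $g_{\alpha t}(\mathbf X)$ and $h_\alpha(\mathbf X)$ have fourth moments at most $B^4$, and*
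$$\sum_{j=1}^k\Big|E\big[\{1(Z\in I)-|I|\}\,g(\mathbf X)\,1(Y=j)\big]\Big|\le\delta\tag{4}$$
*for every interval $I\subset[0,1)$ and every $g\in\{1\}\cup\{g_{\alpha t}\}$. If $n\ge\delta^{-2}$, then*
$$\Pr\big\{|\gamma^{-1}\hat{\mathbf f}(\mathbf X,Z)-\mathbf F(\mathbf X)|>\varepsilon\big\}\le\varepsilon,$$
*where the probability is over the training set and an independent test point.*

Condition (4) holds when $Z$ is an independent noise coordinate. In Section 5.1 we extract $Z$ from the low-order digits of $\mathbf X$, so nothing is added to the data.

Under equal costs, $D_j=I-\mathbf e_j\mathbf e_j'$. Let $\boldsymbol\mu[g]$ have entries $\mu_j[g]=E[g(\mathbf X)1(Y=j)]$, and let $\bar g=Eg(\mathbf X)$. Then
$$\mathbf v[g]=\frac{\Pi\boldsymbol\mu[g]}{k-1},\qquad W[g]=\bar g\,\Pi-\Pi\,\mathrm{diag}(\boldsymbol\mu[g])\,\Pi .$$
Writing $\odot$ for the elementwise product, we obtain
$$\Pi(\boldsymbol\mu[g_1]\odot\boldsymbol\mu[g_2])=(k-1)\Big\{\bar g_2\mathbf v[g_1]+\frac{\bar g_1}{k}\mathbf v[g_2]-W[g_2]\mathbf v[g_1]\Big\}.\tag{5}$$
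Thus, for a known input distribution, the equal-cost MPSVM can score each class by any common combination of linear and quadratic terms in that class's moments.

**Remark 2.** Chain functions also exhaust the possibilities in the following sense. For a bounded finite-rank kernel and $\lambda>0$, the population solution of (2) has coefficients $(I+A)^{-1}\mathbf b$. Here $A$ is positive semidefinite and uniformly bounded, with blocks $W[\cdot]$, and $\mathbf b$ has blocks $\mathbf v[\cdot]$. Approximating the inverse by polynomials shows that the solution is a limit of chain functions, uniformly over distributions.

**4.2. Construction of the kernel.** A small part of the range of $Z$ is reserved for computing the products in (3). The remaining part reads out the result.

ALGORITHM 1.

(1) Put $q=\varepsilon/(3\sum_\alpha r_\alpha)$, $\kappa=4B^2/q$ and $\rho=\varepsilon^2/(8NB^2\kappa^r)$.

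(2) Divide $[0,\varepsilon/3)$ into intervals $I_{\alpha t}$ of length $q$, for $1\le t\le r_\alpha$. Let $\sigma_{\alpha1}$ be the indicator of $I_{\alpha1}$. For $2\le t\le r_\alpha$, let $\sigma_{\alpha t}$ equal $1$ on the left half of $I_{\alpha t}$, $-1$ on the right half, and $0$ elsewhere. Put $\sigma_{\alpha,r_\alpha+1}=0$.

(3) Define the features
$$\psi_{\alpha t}=\sqrt{\rho/q}\,\{\sigma_{\alpha t}(z)g_{\alpha t}(\mathbf x)-\sigma_{\alpha,t+1}(z)\},$$
$$\eta_{\alpha t}=\psi_{\alpha t}+\delta\rho^{r-r_\alpha}h_\alpha(\mathbf x)\,1(t=r_\alpha,\ z\ge\varepsilon/3).$$

(4) Take $K(\cdot,\cdot)=\delta^{-2}\sum_{\alpha,t}\eta_{\alpha t}(\cdot)\eta_{\alpha t}(\cdot)$, $\lambda=2\delta^{-2}$ and $\gamma=\delta\rho^{r-1}\sqrt{\rho q}$.

## 5. COMPARISON WITH ONE-VERSUS-REST

Costs are equal throughout this section. The input is $(\mathbf X,S)$, where $\mathbf X\in\mathbb R^d$ and $S$ is an observed stratum, uniform on $\{1,\dots,m\}$ and independent of $\mathbf X$. Strata are needed only for the statements about tuning, and the case $m=1$ is included.

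**5.1. Classes in parallel slabs.** Let $\mathcal F(d,k,m)$ be the following family. The vector $\mathbf X$ is standard normal. Each stratum $s$ has a unit vector $\mathbf u_s$ and a partition of the line into $k$ intervals, possibly empty, assigned to the classes in any order. The label is the class whose interval contains $\mathbf u_S'\mathbf X$. The labels are noiseless, and within a stratum the classes are linearly separable.

**Theorem 3.** *Let $k\ge3$.*

*(a) For $0<\varepsilon\le1/2$, there are a finite-rank kernel and a $\lambda$, depending only on $(d,k,m,\varepsilon)$, such that the MPSVM has $E\,\mathcal E\le\varepsilon$ for every distribution in $\mathcal F(d,k,m)$ and every $n\ge(dkm/\varepsilon)^C$.*

*(b) Let $3\le n\le e^{cd}$, and suppose that $T=1$ or $m\ge CT^2(\log n)^{16}$. For any additive rules $\phi_1,\dots,\phi_T$, some distribution in $\mathcal F(d,k,m)$ satisfies*
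$$E\min_{l\le T}\mathcal E(\phi_l)\ge c(\log n)^{-4}.$$

Take three classes, one stratum, and a target error equal to a small multiple of $d^{-4}$. The MPSVM needs $\mathrm{poly}(d)$ observations, while every one-versus-rest PSVM needs more than $e^{cd}$. With $m$ of order $T^2d^{16}$, the MPSVM needs $\mathrm{poly}(d,T)$ observations. The best of $T$ one-versus-rest machines, even when chosen using the true error, still needs more than $e^{cd}$.

**5.2. The quadratic kernel.** The kernel in Theorem 3 is designed for its task. We now give a separation with a standard kernel.

Let $\mathbf X$ be uniform on $\{-1,1\}^d$, let $k=d^6$, and put
$$J=\Big(k-1+\frac1{k-1}\Big)\Big(k-1-\frac1k\Big),\qquad \varrho=\frac{k-1}{J-1},\qquad \Lambda_w(t)=\frac{w^2}{w^2+t^2}.$$
Each stratum has parameters $|\mathbf u|\le2$, $w\in[d^{-2},1]$ and $H\in\{H_-,H_+\}$, where $H_-=1+\varrho-3/k$ and $H_+=1+\varrho-1/(2k)$. Its class probabilities $p_j=1-\tau_j$ are given by
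$$\tau_1=H\Lambda_w(\mathbf u'\mathbf x)-\varrho,\qquad \tau_3=\dots=\tau_k=\frac{k-1-\tau_1}{k-1-1/k},\qquad \tau_2=\Big(1-\frac1k\Big)\tau_3.\tag{6}$$
Call this family $\mathcal G(d,m)$.

**Theorem 4.** *Let $d$ be sufficiently large.*

*(a) With kernel $1(s=\tilde s)(1+\mathbf x'\tilde{\mathbf x})^2$ and $\lambda=n^{-1/4}$, the MPSVM has $E\,\mathcal E\le(dm)^Cn^{-1/8}$ throughout $\mathcal G(d,m)$.*

*(b) Let $3\le n\le e^{cd}$, and suppose that $T=1$ or $m\ge T^2d^C$. For any additive rules $\phi_1,\dots,\phi_T$, some distribution in $\mathcal G(d,m)$ satisfies $E\min_{l\le T}\mathcal E(\phi_l)\ge d^{-C}$.*

**Remark 5.** The polynomial exponents are large and have not been optimized. The theorems do not say that the MPSVM is better on every problem, or that it achieves these gains with the Gaussian kernel. The advantage comes from label-dependent weights. A one-versus-rest machine with unequal class weights, such as the balanced machine of Fung and Mangasarian (2005), is generally not additive, and the lower bounds do not cover it.

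## APPENDIX

**Proof of Theorem 1:** Let $Q$ denote quantities bounded by $(2NrB/\varepsilon)^C$, with $C$ independent of $C_0$. Add an intercept feature $\eta_0=\delta$, put $\psi_0=0$, and write $\mathbf f=\sum_\nu\eta_\nu\boldsymbol\theta_\nu$. The penalty in (2) is the least value of $\sum_\nu|\boldsymbol\theta_\nu|^2$ over such representations. Projecting each $\boldsymbol\theta_\nu$ onto $V$ preserves $\mathbf f$ and does not increase this sum. Hence the fitted coefficients solve
$$(I+\hat A)\hat{\boldsymbol\theta}=\hat{\mathbf b},$$
where $\hat A$ and $\hat{\mathbf b}$ are the sample means of $\boldsymbol\eta\boldsymbol\eta'\otimes W_Y$ and $\boldsymbol\eta\otimes\mathbf v_Y$.

We compare this with a reference system. Let $A$ be the symmetric block matrix whose nonzero blocks are
$$A_{\alpha t,\alpha t}=E[\psi_{\alpha t}^2W_Y],\qquad A_{\alpha t,\alpha(t-1)}=A_{\alpha(t-1),\alpha t}=-\rho W[g_{\alpha t}].$$
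Let $\mathbf b_{\alpha1}=\sqrt{\rho q}\,\mathbf v[g_{\alpha1}]$, with all other blocks of $\mathbf b$ zero. Then
$$\|A\|\le2\rho B^2/q+2\rho B\le\kappa\rho\le1/2 .$$
So $\boldsymbol\theta=(I+A)^{-1}\mathbf b=\sum_{l\ge0}(-A)^l\mathbf b$ satisfies $|\boldsymbol\theta|\le Q$ and $\boldsymbol\theta_0=0$.

Different values of $\alpha$ do not interact, and each gives a block tridiagonal system. The first term of the series that reaches block $(\alpha,r_\alpha)$ therefore has $l=r_\alpha-1$. Bounding the later terms by a geometric series gives
$$\Big|\frac{\boldsymbol\theta_{\alpha r_\alpha}}{\rho^{r_\alpha-1}\sqrt{\rho q}}-W[g_{\alpha r_\alpha}]\cdots W[g_{\alpha2}]\mathbf v[g_{\alpha1}]\Big|\le2B\kappa^r\rho.\tag{7}$$

By construction, $\psi_{\alpha t}\psi_{\alpha,t-1}=-(\rho/q)1(z\in I_{\alpha t})g_{\alpha t}$, and all other products of distinct $\psi$'s vanish. Also $\sigma_{\alpha t}$ integrates to zero for $t\ge2$. Condition (4) thus shows that $E[\boldsymbol\psi\boldsymbol\psi'\otimes W_Y]$ and $E[\boldsymbol\psi\otimes\mathbf v_Y]$ are within $Q\delta$ of $A$ and $\mathbf b$. Replacing $\boldsymbol\psi$ by $\boldsymbol\eta$ changes these expectations by at most $Q\delta$.

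By the fourth-moment assumption, $\hat{\mathbf b}-\hat A\boldsymbol\theta$ is a mean of independent vectors with second moments at most $Q$. Since $\hat A$ is positive semidefinite,
$$E|\hat{\boldsymbol\theta}-\boldsymbol\theta|\le E\big|(\hat{\mathbf b}-\hat A\boldsymbol\theta)-(\mathbf b-A\boldsymbol\theta)\big|\le Q(\delta+n^{-1/2})\le 2Q\delta.$$

For $z\ge\varepsilon/3$, we have
$$\hat{\mathbf f}=\delta\Big\{\hat{\boldsymbol\theta}_0+\sum_\alpha\rho^{r-r_\alpha}h_\alpha(\mathbf x)\hat{\boldsymbol\theta}_{\alpha r_\alpha}\Big\}.$$
The test point is independent of $\hat{\boldsymbol\theta}$, so (7) yields
$$E\big[|\gamma^{-1}\hat{\mathbf f}-\mathbf F|\,1(Z\ge\varepsilon/3)\big]\le2NB^2\kappa^r\rho+Q\delta\rho^{-r}.$$
The first term equals $\varepsilon^2/4$. The second is at most $\varepsilon^2/4$ when $C_0$ is large. By Markov's inequality, the probability in the theorem is at most $\varepsilon/2+\varepsilon/3$. ∎

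**Proof of Theorem 3(a):** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix a stratum, a test point $\mathbf x$, and a class $j$ whose interval has endpoints $a\le b$. Put
$$t=\mathbf u'\mathbf x,\qquad \alpha=\varphi(a)(t-a),\qquad\beta=\varphi(b)(b-t),\qquad\pi=\Phi(b)-\Phi(a).$$
For a polynomial $\chi$, define within the stratum
$$\mathcal L(\chi)=E\Big[1(Y=j)\big\{(d-(\mathbf X-\mathbf x)'\mathbf X)\chi(\mathbf X)+(\mathbf X-\mathbf x)'\nabla\chi(\mathbf X)\big\}\Big].$$
Apply the divergence theorem on the slab to the field $(\mathbf X-\mathbf x)\chi(\mathbf X)$ times the Gaussian density. This gives
$$\mathcal L(\chi)=\alpha E(\chi\mid\mathbf u'\mathbf X=a)+\beta E(\chi\mid\mathbf u'\mathbf X=b),$$
where an infinite endpoint contributes zero. In particular,
$$\mathcal L(1)=\alpha+\beta,\qquad \mathcal L(X_l)=(\alpha a+\beta b)u_l,\qquad \mathcal L(|\mathbf X|^2-d+1)=\alpha a^2+\beta b^2.$$
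It follows that
$$R:=\mathcal L(1)\,\mathcal L(|\mathbf X|^2-d+1)-\sum_{l=1}^d\mathcal L(X_l)^2=\alpha\beta(b-a)^2,\tag{8}$$
with $R=0$ for an unbounded interval.

Put $\nu=\varepsilon/\{2(k+3)\}$ and $\zeta=\nu^{21}/16$. Give class $j$ the score
$$G_j=R+\zeta P,\qquad P=\alpha+\beta+\nu^2\pi .$$
Call $t$ *regular* if $\varphi(t)\ge\nu$ and $t$ is at distance at least $\nu$ from every endpoint. An irregular value has probability at most $(k+3)\nu=\varepsilon/2$. A regular value satisfies $|t|\le1/(4\nu)$. We claim that at a regular $t$ the true class wins by at least $\zeta\nu^4/2$.

For the true class, $\alpha,\beta\ge0$ and $\pi\ge\nu^2$, so $G_j\ge\zeta\nu^4$. An empty class has score zero. For any other class we may assume by symmetry that $t<a$. Then $\alpha\le0\le\beta$ and $R\le0$. If $P\le\nu^4/2$, the claim follows.

Suppose instead that $P>\nu^4/2$. We have $\pi\le\varphi(a)/\nu$. For $a\ge0$ this follows from the Gaussian tail bound, and for $a<0$ from $\varphi(a)\ge\varphi(t)$. Hence $\nu^2\pi\le|\alpha|$ and $\beta\ge P>\nu^4/2$, so $b$ is finite.

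The number $P$ is the increment over $[a,b]$ of $\varphi(y)(y-t)+\nu^2\Phi(y)$, whose derivative is at most $1/\nu$. Thus $b-a\ge\nu^5/2$. Also $\beta\le\sqrt{\varphi(b)}/\nu$, so
$$\varphi(a)\ge\min\{\varphi(t),\varphi(b)\}\ge\nu^{10}/4 .$$
Therefore $|\alpha|(b-a)^2\ge\zeta$, and $G_j\le\beta\{\zeta-|\alpha|(b-a)^2\}\le0$. This proves the claim.

Each $\mathcal L(\chi)$ is affine in $\mathbf x$. Its coefficients are moments $\mu_j[g]$, where $g$ is $m1(S=s)$ times a fixed polynomial of degree at most four. The same holds for $\pi$. The means $\bar g$ are the same throughout the family. By (5), $\Pi\mathbf G$ is therefore a chain function of order two with $N,B\le(dkm)^C$, and its defining functions depend only on $(d,k,m,\varepsilon)$.

It remains to supply $Z$. For an integer $M$, let $Z$ be the fractional part of $M\Phi(X_1)$. It is uniform and independent of $(\lfloor M\Phi(X_1)\rfloor,X_2,\dots,X_d,S)$. Let $E_M$ denote conditional expectation given these variables. The $j$th term of (4) is at most $\|\xi-E_M\xi\|_2$, where $\xi=g\,1(Y=j)$.

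These functions $\xi$ lie in a compact subset of $L^2$, since they depend continuously on a unit vector and two endpoints in $[-\infty,\infty]$. The contractions $E_M$ converge strongly to the identity, and hence uniformly on this subset. So a single $M$ gives (4) for the whole family.

Apply Theorem 1 with accuracy $\nu^{25}/100$. This is less than half the winning margin $\nu^{25}/32$, and less than $\varepsilon/2$. The result follows. ∎

The lower bounds use two lemmas.

**Lemma 6.** *Let $t_1,\dots,t_n$ be jointly normal, each with conditional variance at least $1/2$ given any three or fewer of the others. Suppose that $|g|\le B$, that $Eg(t_i)^2\ge v>0$ for all $i$, and that $|Eg(\xi)|\le\delta$ for every normal $\xi$ with variance at least $1/2$. If $24n^2B\delta\le v$, then for all real $a_i$,*
$$\Pr\Big\{\sum_ia_ig(t_i)\le0\Big\}\ge\frac{v}{512B^2}.$$

**Proof:** We may assume that $\sum a_i^2=1$. Put $G=\sum a_ig(t_i)$ and $\bar v=\sum a_i^2Eg(t_i)^2\ge v$. In a product where some index appears exactly once, condition on the other variables. This gives
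$$|EG|\le\sqrt n\,\delta\le\frac{\bar v}{24B},\qquad|EG^2-\bar v|\le nB\delta\le\frac{\bar v}2,$$
$$EG^4\le3B^2\bar v+n^2B^3\delta\le4B^2\bar v.$$
By Hölder's inequality, $E|G|\ge(EG^2)^{3/2}(EG^4)^{-1/2}\ge\bar v/(6B)$. The negative part therefore has $EG_-\ge\bar v/(16B)$. Finally, $\Pr(G<0)\ge(EG_-)^2/EG^2$. ∎

For an additive rule, put $\Delta=U_1-U_2$. We shall mark certain test points with the label 1 or 2. A marked point is *lost* if it is marked 1 and $\Delta<0$, or marked 2 and $\Delta\ge0$. At a lost point the rule does not predict the mark.

**Lemma 7.** *Fix the training inputs. Let $\omega_1,\dots,\omega_m$ be independent, where $\omega_s$ determines the training labels and the marks in stratum $s$. Let $e_s$ be the probability that a test point from stratum $s$ is lost, and let $E_s$ denote integration over $\omega_s$ alone. If $E_se_s\ge\varepsilon_0$ for all $s$, then*
$$\Pr\Big\{\frac1m\sum_se_s<\frac{\varepsilon_0}2\Big\}\le\frac{12}{\varepsilon_0^2\sqrt m}.$$

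**Proof:** Let $e_s^{(l)}$ be the value of $e_s$ after $\omega_l$ is resampled, where $l\ne s$. Fix $\omega_s$ and a test point in stratum $s$. Then $\Delta$ is a constant plus a sum of independent contributions from the other strata.

Condition on the unordered pair formed by each contribution and its independent copy. The sign $\chi$ of $\Delta$ is then a monotone function of independent uniform signs $\sigma_l$, which select the larger or smaller member of each pair. Flipping $\sigma_l$ changes $\chi$ with probability $E\chi\sigma_l$. These probabilities sum to at most $E|\sum\sigma_l|\le\sqrt m$. Hence
$$\sum_{l\ne s}E|e_s-e_s^{(l)}|\le\sqrt m.$$

Put $d_s=e_s-E_se_s$. Since $E_ld_l=0$ and $|d_l|\le1$, we have for $l\neq s$
$$Ed_sd_l=E[(d_s-E_ld_s)d_l]\le2E|e_s-e_s^{(l)}| .$$
Thus $E(m^{-1}\sum d_s)^2\le3/\sqrt m$, and Chebyshev's inequality completes the proof. ∎

**Reduction for the lower bounds.** Call a test vector $\mathbf x_0$ and training vectors $\mathbf x_1,\dots,\mathbf x_n$ *spread* if
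$$|\mathbf x_i'\mathbf x_l/d-1(i=l)|\le1/10\qquad\text{for }0\le i,l\le n.$$
For either input distribution and $3\le n\le e^{cd}$, Bernstein's inequality and a union bound show that this has probability at least $3/4$. So with probability at least $1/2$ over the training inputs, at least half of the test vectors give a spread configuration.

For spread vectors and $\mathbf u\sim N(0,I/d)$, put $t_i=\mathbf u'\mathbf x_i$. Any five or fewer of the $t_i$ have a covariance matrix with eigenvalues in $[1/2,3/2]$. The variance condition of Lemma 6 therefore holds conditionally on $t_0$.

We draw the parameters of the strata independently from a prior, and let $\omega_s$ consist of the parameters and training labels of stratum $s$. Suppose that the following holds for every additive rule.

(∗) For spread inputs and any fixed labels in the other strata, the test point is lost with probability at least $2\varepsilon_0$.

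Then Lemma 7 and a union bound give
$$E\min_{l\le T}\frac1m\sum_se_s(\phi_l)\ge\frac{\varepsilon_0}8\qquad\text{if }m\ge(24T/\varepsilon_0^2)^2 .\tag{9}$$
For $T=1$, the same inequality holds for every $m$ by averaging. Since the expectation includes the prior, some fixed choice of parameters satisfies it. It remains to verify (∗).

Both verifications use the identity
$$\Big|\prod_{1\le j\le L,\ j\ne l}\frac{j^2}{j^2-l^2}\Big|=\frac{2(L!)^2}{(L-l)!\,(L+l)!}\le2.\tag{10}$$
Sums over $i$ below run over the training points in the stratum of the test point.

**Proof of Theorem 3(b):** Put $L=\lceil\log n\rceil$ and $1/h=\lceil C_1L^{3/2}\rceil$, with $C_1$ a large constant. Let $w_l=16l^2h$ for $0\le l\le L$.

Draw $\mathbf u\sim N(0,I/d)$, and draw $z$ uniformly from $\{h,2h,\dots,1\}$. Then draw one of $4(L+1)$ partitions uniformly. Its first cut is $z-h$ or $z$, its second cut is some $z+w_l$, and its class order is $(1,2,3)$ or $(2,1,3)$. Rescaling by $|\mathbf u|$ puts the resulting labeling in the family. Mark every point of class 1 or 2 with its class.

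Suppose that $t_0\in[z-h,z)$. Write
$$\Delta=\Delta_0+\sum_i\{\alpha_i1(y_i=1)+\beta_i1(y_i=2)\},\qquad a_i=\alpha_i-\beta_i .$$
These coefficients do not depend on $\mathbf u$ or on the partition. For an interval $I$, let $a(I)=\sum_{t_i\in I}a_i$, and define $\alpha(I)$ and $\beta(I)$ likewise. Put $M=a([z-h,z))$ and $I_l=[z,z+w_l)$.

Assume that the test point is lost under none of the $4(L+1)$ partitions. In the order $(1,2,3)$, moving the first cut from $z$ to $z-h$ changes its class from 1 to 2 and lowers $\Delta$ by $M$. Hence
$$0\le\Delta_0+\alpha((-\infty,z))+\beta(I_l)<M\qquad\text{for all }l.$$
Since $I_0$ is empty, $M>0$ and $|\beta(I_l)|<M$. The other order gives $|\alpha(I_l)|<M$ in the same way. Thus $|a(I_l)|<2M$.

Let $c_1,\dots,c_L$ be the Lagrange weights for extrapolating from $w_1,\dots,w_L$ to $-h$. By (10), $|c_l|\le2\prod_j\{1+1/(16j^2)\}\le3$, so $\sum_l|c_l|h/w_l<1/3$. Define
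$$g=1_{[z-h,z)}-\sum_{l=1}^L\frac{c_lh}{w_l}1_{I_l}.$$
Then $|g|\le1$, and our assumption implies
$$\sum_ia_ig(t_i)\ge M/3>0.\tag{11}$$

Let $\xi$ be normal with density $p$ and variance at least $1/2$. Put $\Gamma(w)=\int_0^1p(z+yw)\,dy$. Fourier inversion gives $|\Gamma^{(L)}|\le\sup|p^{(L)}|\le(C\sqrt L)^L$. By the interpolation remainder formula,
$$|Eg(\xi)|=h\Big|\Gamma(-h)-\sum_lc_l\Gamma(w_l)\Big|\le h\frac{(C\sqrt L)^L}{L!}\prod_{l=1}^L(w_l+h)\le h(C/C_1)^L.$$
Moreover, $E\{g(t_i)^2\mid t_0\}\ge\Pr\{t_i\in[z-h,z)\mid t_0\}\ge ch$. Since $n^2\le e^{2L}$, Lemma 6 applies when $C_1$ is large. Hence (11) fails with conditional probability at least $ch$, and then at least one partition loses the test point.

The event $t_0\in[z-h,z)$ has probability at least $ch$. So (∗) holds with $\varepsilon_0=ch^2/L$, which is at least $c(\log n)^{-4}$. Every lost point is misclassified, and (9) finishes the proof. ∎

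**Proof of Theorem 4:** For large $d$, we have $0<\varrho\le2/k$ and $\Lambda_w(\mathbf u'\mathbf x)\ge1/(5d^5)$. Hence $2/k\le\tau_1\le1-1/(2k)$. Also $\sum_j\tau_j=k-1$. So (6) defines class probabilities, and they satisfy $p_j\ge k^{-2}$ and $\tau_j\ge1/k$.

*(a)* The conditional MPSVM loss is $\sum_j\tau_j\{f_j+1/(k-1)\}^2$. As shown by Tang and Zhang (2004, equation (23)), its minimizer under the sum-to-zero constraint is
$$f_j^*=\frac{kq_j-1}{k-1},\qquad q_j=\frac{1/\tau_j}{\sum_l1/\tau_l}.$$
Under (6), $\sum_{j\ge2}1/\tau_j=J/(k-1-\tau_1)$. Therefore
$$q_1=\frac1{J-1}\Big\{\frac{k-1+\varrho}{H}\Big(1+\frac{(\mathbf u'\mathbf x)^2}{w^2}\Big)-1\Big\},$$
and the other $q_j$ are fixed multiples of $1-q_1$. Thus $\mathbf f^*$ lies in the kernel space. Writing the penalty in (2) as $\lambda\|\mathbf f\|^2/2$, we have $\|\mathbf f^*\|^2\le md^C$.

Let $R$ and $\hat R$ be the population and empirical losses. Both are quadratic in the coefficients of $\mathbf f$, and the features have norm at most $d^C$. A second-moment bound on their linear and quadratic parts gives
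$$|\hat R(\mathbf f)-R(\mathbf f)|\le\Xi\,(1+\|\mathbf f\|^2)\quad\text{for all }\mathbf f,\qquad E\,\Xi\le d^Cn^{-1/2}.$$
Comparison with $\mathbf f=0$ gives $\|\hat{\mathbf f}\|^2\le2/\lambda$. Comparison with $\mathbf f^*$ then gives
$$E\{R(\hat{\mathbf f})-R(\mathbf f^*)\}\le(dm)^C\big(\lambda+\lambda^{-1}n^{-1/2}\big)\le(dm)^Cn^{-1/4}.$$
The left side equals $E\sum_j\tau_j(\hat f_j-f_j^*)^2$, which is at least $k^{-1}E|\hat{\mathbf f}-\mathbf f^*|^2$.

If $b$ is the Bayes class and $j$ the predicted class, then
$$p_b-p_j\le k^2(f_b^*-f_j^*)\le\sqrt2\,k^2|\hat{\mathbf f}-\mathbf f^*| .$$
The Cauchy–Schwarz inequality proves (a).

*(b)* Draw $\mathbf u$ from $N(0,I/d)$ conditioned on $|\mathbf u|\le2$. Draw $H$ uniformly from $\{H_-,H_+\}$, and $w$ uniformly from the values $w_l=(l/d)^2$, $1\le l\le d$. Mark the points with $|\mathbf u'\mathbf x|\le d^{-5}/2$ by 1 if $H=H_-$, and by 2 if $H=H_+$.

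At these points $\tau_1\le1-3/k$ in the first case, and $\tau_1\ge1-1/k$ in the second. By (6), the mark is the Bayes class, and any other prediction has conditional excess risk at least $1/(4k)$.

The class probabilities are affine in $H\Lambda_w$. The mean of $\Delta$ over the labels of the stratum is therefore
$$\Delta_0-H\Psi_l,\qquad\Psi_l=\sum_ia_i\Lambda_{w_l}(t_i),$$
where $\Delta_0$ and $a_i$ do not depend on $(\mathbf u,w,H)$. Suppose that the test point is marked and that this mean has the correct sign for all $2d$ choices of $(w,H)$. Then
$$H_-\Psi_l\le\Delta_0<H_+\Psi_l\qquad\text{for every }l.$$
This forces $\Delta_0>0$ and $|\Psi_l/\Delta_0-1|\le4/k$.

Let $c_l$ be the Lagrange weights for extrapolating from $w_1,\dots,w_d$ to $0$. Then $\sum c_l=1$, and $|c_l|\le2$ by (10). With $g=\sum_lc_l\Lambda_{w_l}$, we obtain
$$\sum_ia_ig(t_i)\ge\Delta_0(1-8d/k)>0.\tag{12}$$

Now $|g|\le2d$, $g(0)=1$, and $|g'|\le\sum_l2/w_l\le4d^2$. Under the unconditioned normal law of $\mathbf u$, it follows that $E\{g(t_i)^2\mid t_0\}\ge cd^{-2}$ when $|t_0|\le d^{-5}/2$.

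For a normal $\xi$ with variance at least $1/2$, put
$$\Gamma(w)=E\Lambda_w(\xi)=\frac w2\int e^{-w|y|}E\cos(y\xi)\,dy .$$
The right side extends smoothly to $w=0$, with $\Gamma(0)=0$ and $|\Gamma^{(d)}|\le(C\sqrt d)^d$ on $[0,1]$. The remainder formula gives
$$|Eg(\xi)|\le\frac{(C\sqrt d)^d}{d!}\prod_lw_l\le(C/\sqrt d)^d .$$

By Lemma 6, the probability that $|t_0|\le d^{-5}/2$ and (12) fails is at least $cd^{-9}$. Since $\Pr(|\mathbf u|>2)\le e^{-cd}$, the same holds under the prior. So the test point is marked, and the mean of $\Delta$ has the wrong sign, with probability at least $cd^{-10}$.

Finally, condition on the parameters and let $G=\Delta-E\Delta$. It is a sum of independent centered variables whose atoms each have probability at least $k^{-2}$. Hence $EG^4\le k^2(EG^2)^2$. The inequalities at the end of the proof of Lemma 6 show that each of $G\ge0$ and $G\le0$ has probability at least $1/(4k^2)$. A wrong mean therefore loses the test point with at least this probability.

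Thus (∗) holds with $\varepsilon_0=cd^{-22}$. Multiplying (9) by $1/(4k)$ proves (b). ∎

## REFERENCES

- ABBE, E. and SANDON, C. (2020). On the universality of deep learning. In *Advances in Neural Information Processing Systems* **33**.
- DAGAN, Y. and FELDMAN, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*.
- DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*.
- DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* **26** 879–921.
- FUNG, G. and MANGASARIAN, O. L. (2001). Proximal support vector machine classifiers. In *Proceedings of the 7th ACM Conference on Knowledge Discovery and Data Mining*.
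- FUNG, G. and MANGASARIAN, O. L. (2005). Multicategory proximal support vector machine classifiers. *Machine Learning* **59** 77–97.
- HASTIE, T., TIBSHIRANI, R. and FRIEDMAN, J. (2009). *The Elements of Statistical Learning*, 2nd ed. Springer, New York.
- KAMATH, P., MONTASSER, O. and SREBRO, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *Proceedings of the 33rd Conference on Learning Theory*.
- LASSERRE, J. B. and PUTINAR, M. (2015). Algebraic-exponential data recovery from moments. *Discrete and Computational Geometry* **54** 993–1012.
- LEE, Y., LIN, Y. and WAHBA, G. (2004). Multicategory support vector machines, theory, and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association* **99** 67–81.
- MROUEH, Y., POGGIO, T., ROSASCO, L. and SLOTINE, J.-J. (2012). Multiclass learning with simplex coding. arXiv:1209.1360.
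- PERES, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
- RIFKIN, R. and KLAUTAU, A. (2004). In defense of one-vs-all classification. *Journal of Machine Learning Research* **5** 101–141.
- ŠPALEK, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
- SUYKENS, J. A. K. and VANDEWALLE, J. (1999). Least squares support vector machine classifiers. *Neural Processing Letters* **9** 293–300.
- TANG, Y. and ZHANG, H. H. (2004). Multiclass proximal support vector machines. Institute of Statistics Mimeo Series No. 2573, North Carolina State University.
- WANG, K., MUTHUKUMAR, V. and THRAMPOULIDIS, C. (2021). Benign overfitting in multiclass classification: all roads lead to interpolation. arXiv:2106.10865.
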